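# The Limits of Positive-Negative Momentum: Tight Memory Bounds for Amplifying Gradient Noise on Quadratic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Momentum (PNM) was designed to amplify stochastic gradient noise at a fixed learning rate and batch size. We determine how far this is possible for time-invariant linear momentum with arbitrary signed scalar weights, on quadratic losses with additive noise. Let the learning rate be $\eta\le 1/L$, let the total memory time of the buffers be at most $\tau$ with $\tau\ge 8$, and require stability at every curvature in $(0,L]$. For $\kappa\ge2$, the largest factor by which the stationary variance can be raised at all curvatures in $[L/\kappa,L]$ is

$$1+\Theta\Big(\frac{\tau^{3}}{\eta L\kappa}\Big)\,e^{\Theta(\tau/\sqrt{\kappa})}.$$

PNM itself attains at most $1+16/(\tau\eta L\kappa)$, so the constant factor predicted for it does not hold. Changing the sign of one of its decay rates and retuning its weight gives the optimal order for $\tau\le\sqrt\kappa$. In the same model we bound the memory needed for nearly isotropic amplification. We also show that the saving in the PAC-Bayesian divergence is controlled by the Hessian trace rather than by the dimension.

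## 1. Introduction

Stochastic gradient noise (SGN) determines how widely Stochastic Gradient Descent (SGD) spreads around a minimum. With learning rate $\eta$, batch size $B$, and noise covariance equal to the Hessian divided by $B$, the continuous-time stationary covariance is $\frac{\eta}{2B}I$ (Mandt et al., 2017). This covariance enters PAC-Bayesian generalization bounds, which makes it natural to try to control it separately from $\eta$ and $B$.

**Amplifying SGN.** Mori & Ueda (2020) combined two fresh minibatch gradients, one with a positive and one with a negative weight. Xie et al. (2021) proposed PNM, which uses past gradients instead. It combines two momentum buffers with weights $1+\beta_0$ and $-\beta_0$. Their continuous-time analysis multiplies the stationary covariance by $(1+\beta_0)^2+\beta_0^2$, and their generalization theorem rests on this factor. That analysis treats the amplified noise as independent across steps. However, a buffer added at one step is subtracted at the next, so the extra noise is anticorrelated, as in Orvieto et al. (2022).

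**What is known about momentum.** Gitman et al. (2019) showed that quasi-hyperbolic momentum leaves the stationary covariance unchanged to first order in $\eta$. Yarotsky & Velikanov (2024) and Yarotsky (2025) studied any number of buffers. They showed that a fixed stable finite-memory method behaves like SGD at its effective learning rate as the curvature vanishes. These results fix the weights before taking a limit, so they do not bound a designer who tunes the weights to $\eta$ and to the spectrum. Mohammadi et al. (2022) bounded the variance of two-step methods by the cube of the settling time of the whole iteration, but that time diverges as $\eta\to0$. To our knowledge, the best amplification available at a given memory has not been determined.

**Table 1.** The guaranteed amplification factor minus one, over curvatures in $[L/\kappa,L]$. All rules are stable on $(0,L]$, with $\eta L\le1$ and $8\le\tau\le\sqrt\kappa$.

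| Rule with memory $\tau$ | Bound |
|---|---|
| Any nonnegative weights | $\le 161\,\eta L\tau/\kappa$ |
| PNM, any $\beta_0\ge0$ | $\le 16/(\tau\eta L\kappa)$ |
| Cascaded PNM (Algorithm 1) | $\ge \tau^3/(72\,\eta L\kappa)$ |
| Any signed weights | $\le C\tau^3/(\eta L\kappa)$ |

**Contribution.** How much noise can momentum add? For stable, time-invariant linear rules in the quadratic model, we give four answers.

- We compute the stationary covariance of PNM exactly. A variant with the same storage and memory improves its excess amplification by a factor of order at least $\tau^4$ in the range of Table 1.
- We determine the optimal amplification up to absolute constants in the prefactor and the exponent. The excess is cubic in $\tau$ up to $\sqrt\kappa$ and exponential afterwards.
- We show that nearly isotropic amplification by a factor $\gamma_*\ge2$ needs memory of order $\kappa/(\gamma_*\eta L)$ when $\kappa$ is large. This memory suffices when $\gamma_*\eta L\le1/2$.
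- We bound the PAC-Bayesian gain of every such rule in terms of its memory and the Hessian trace.

Section 2 defines the rules, Section 3 treats amplification, Section 4 treats the posterior and the generalization bound, and Section 5 concludes. Proofs are in Appendix A.

## 2. Methodology

This section fixes the model and the quantities to be bounded.

**Notation.** We use the local model of Xie et al. (2021), kept in discrete time:

$$g_t=H(\theta_t-\theta^\star)+\xi_t,\qquad 0\prec H\preceq LI,\qquad \xi_t\ \text{i.i.d. }\mathcal N(0,H/B).$$

The dimension is $n$, and $\mu=L/\kappa$. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken on the unit circle with normalized arc length. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Momentum rules.** A *rule* is an iteration

$$\theta_{t+1}=\theta_t-\eta\sum_{j=0}^{t}w_jg_{t-j},\qquad W(z)=\sum_{j\ge0}w_jz^j=\frac{A(z)}{\Pi(z)},\qquad \Pi(z)=\prod_{j=1}^k(1-b_jz).$$

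Here $A$ and $\Pi$ are real polynomials, $\deg A\le k-1$, and $|b_j|<1$. The decay rates $b_j$ may be zero or complex. We require $W(1)=1$. This is what it means to keep the learning rate fixed: a constant gradient $g$ eventually produces the step $-\eta g$. The weights may have any size and sign, and may depend on $\eta$, $L$ and $\kappa$.

**Memory.** A rule has *memory at most $\tau$* if it has such a representation with

$$\sum_{j=1}^k\frac{1+|b_j|}{1-|b_j|}\le\tau .$$

SGD has memory $1$, and Heavy Ball with momentum $\beta_1$ has memory $\frac{1+\beta_1}{1-\beta_1}$. Any combination of the last $k$ gradients has memory at most $k$.

**Amplification.** For a curvature $h>0$, define

$$K(z)=\frac{\eta zW(z)}{1-z},\qquad q_h(z)=(1-z)\Pi(z)+\eta hzA(z),\qquad G_h=\frac{K}{1+hK}=\frac{\eta zA}{q_h}.$$

The rule is *stable at $h$* if $q_h$ has no zero in the closed unit disc. It is *$L$-stable* if this holds for every $h\in(0,L]$.

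Along an eigenvector of $H$ with eigenvalue $h$, the error is the noise filtered by $-G_h$, plus a decaying transient. By Parseval's identity, the iterates of an $L$-stable rule converge in law to

$$Q=\mathcal N\Big(\theta^\star,\frac{\eta}{2B}\gamma(H)\Big),\qquad \gamma(h)=\frac{2h}{\eta}\|G_h\|_2^2. \tag{1}$$

We call $\gamma(h)$ the *amplification*. SGD has $\gamma(h)=1/(1-\eta h/2)$. The prediction for PNM is $\gamma\equiv(1+\beta_0)^2+\beta_0^2$.

**Algorithms.** Consider the family

$$W(z)=\frac{(1-b_1)(1-b_2)(1+\beta_0-\beta_0z)}{(1-b_1z)(1-b_2z)},\qquad b_1,b_2\in(-1,1). \tag{2}$$

PNM is the case $(b_1,b_2)=(\beta_1,-\beta_1)$ with $\beta_1\in[0,1)$, where $\eta$ denotes its learning rate after normalization. Taking $(b_1,b_2)=(\beta_1,\beta_1)$ gives Algorithm 1. Both store two buffers and have memory $\tau=2\frac{1+\beta_1}{1-\beta_1}$.

> **Algorithm 1: Cascaded PNM**, with $1+2\beta_0=\tau^2/(4\eta L)$
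>
> $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
>
> $v_t=\beta_1v_{t-1}+(1-\beta_1)m_t$
>
> $\theta_{t+1}=\theta_t-\eta\,[(1+\beta_0)v_t-\beta_0v_{t-1}]$

## 3. Amplification Analysis

We first solve the family (2) and then turn to all rules.

**Theorem 1 (PNM and its cascaded variant).** *For the rule (2), put*

$$u=\eta h,\qquad a=1+2\beta_0,\qquad p=\frac{(1+b_1)(1+b_2)}{(1-b_1)(1-b_2)},\qquad \chi=\frac{1+b_1b_2}{1-b_1b_2},$$

*and assume $a\ge\chi$. The rule is stable at $h$ if and only if $ua<2p$, and then*

$$\gamma(h)=\frac{1+\chi a^2u/(2p-ua)}{1+u(a-\chi)/2}. \tag{3}$$

*In particular:*

1. *If PNM with $\beta_0\ge0$ is $L$-stable and $\kappa\ge2$, then $\gamma(\mu)\le1+16/(\tau\eta L\kappa)$. At the default values $\beta_0=1$ and $\beta_1=0.9$, it has $\gamma(h)<1$ for all $h\in(0,2L/3]$.*
2. *If $\eta L\le1$ and $\tau\ge8$, Algorithm 1 is $L$-stable, and for all $h\in[\mu,L]$,*
$$\gamma(h)\ge1+\frac{\tau^3}{\eta L\,(64\kappa+8\tau^2)}.$$

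The default setting of PNM is predicted to multiply the variance by five. In fact it lowers the variance on at least two thirds of its stable range.

Define the best guaranteed amplification by

$$\Gamma(\tau)=\sup\ \min_{h\in[\mu,L]}\gamma(h),$$

where the supremum is over all $L$-stable rules with learning rate $\eta$ and memory at most $\tau$.

**Theorem 2 (The optimal amplification).** *Assume $\eta L\le1$, $\kappa\ge2$ and $\tau\ge8$. Then*

$$c\,\frac{\tau^3}{\eta L\kappa}\,e^{c\tau/\sqrt\kappa}\ \le\ \Gamma(\tau)-1\ \le\ C\,\frac{\tau^3}{\eta L\kappa}\,e^{C\tau/\sqrt\kappa}.$$

*The upper bound holds for all $\tau\ge1$. If a rule in this class has nonnegative weights and $\eta\mu\tau\le1/4$, then $\gamma(\mu)\le1+161\,\eta\mu\tau$.*

**How much memory is needed?** Inverting Theorem 2, the least memory that guarantees a factor $\gamma_*\ge2$ has order

$$1+\sqrt\kappa\,\log\Big(1+\big(\gamma_*\eta L/\sqrt\kappa\big)^{1/3}\Big).$$

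When $\gamma_*\eta L\le\sqrt\kappa$, this is of order $1+(\gamma_*\eta L\kappa)^{1/3}$.

**Why is $\Gamma$ finite?** A rule can have arbitrarily large variance at a single curvature by being nearly unstable there. The main difficulty is to limit how close it can stay to instability over a whole interval. We measure that closeness by a normalized Schur–Cohn determinant, which is a bounded rational function of $h$. The Schwarz lemma controls its poles in terms of $\tau$. A Remez-type inequality then produces a curvature in $[\mu,2\mu]$ with stability margin $e^{-C(1+\tau/\sqrt\kappa)}$.

## 4. Generalization Analysis

This section applies the same tools to the two steps of the generalization argument for PNM.

### 4.1 The posterior analysis

That argument uses an isotropically rescaled posterior, whereas Theorem 2 only asks for a lower bound in every direction. Isotropy costs more memory.

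**Theorem 3 (The memory cost of isotropy).** *Let $\gamma_*\ge2$ and $R\ge1$, and consider the requirement*

$$\gamma_*\le\gamma(h)\le R\gamma_*\qquad\text{for all }h\in[\mu,L]. \tag{4}$$

1. *If $\eta L\le1$ and $\kappa\ge2100R$, every $L$-stable rule with memory at most $\tau$ that satisfies (4) has $\tau\ge c/(R^2\gamma_*\eta\mu)$.*
2. *If $\gamma_*\eta L\le1/2$, some $L$-stable rule of the form (2) with memory $1+1/(\gamma_*\eta\mu)$ satisfies (4) with $R=5$.*

The quantity $1/(\gamma_*\eta\mu)$ is the relaxation time of SGD with learning rate $\gamma_*\eta$. To imitate the posterior of that method, a rule needs memory comparable to the time that method takes to converge.

### 4.2 The PAC-Bayesian bound analysis

The bound of McAllester (1999), in the form used by Xie et al. (2021), depends on the rule only through $\mathrm{KL}(Q\|P)$, where $P=\mathcal N(0,\lambda^{-1}I)$. Their baseline is $Q_0=\mathcal N(\theta^\star,\frac{\eta}{2B}I)$.

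**Theorem 4 (The largest PAC-Bayesian gain).** *Assume $\eta L\le1$ and $\epsilon:=\lambda\eta/(2B)<1$. Every $L$-stable rule with memory at most $\tau$ satisfies*

$$\mathrm{KL}(Q_0\|P)-\mathrm{KL}(Q\|P)\le C\Big(\frac{\tau^3}{\eta L}+\tau^2\log\frac1\epsilon\Big)\frac{\operatorname{Tr}H}{L}.$$

*For Algorithm 1 with $\tau\ge8$ and $H=(sL/n)I$, where $s>0$ is fixed, the left side tends as $n\to\infty$ to a limit of at least $(1-\epsilon)\tau^3s/(128\,\eta L)$.*

**When does the gain matter?** The baseline satisfies $\mathrm{KL}(Q_0\|P)\ge\frac n2(\epsilon-1-\log\epsilon)$. Suppose that $\tau$, $\eta L$ and $\epsilon$ are fixed and that $\operatorname{Tr}H/L=o(n)$, meaning that most directions are flat. Then no rule removes a constant fraction of the divergence.

## 5. Conclusion

Negative weights can amplify SGN far more than nonnegative weights, as the design of PNM intended. On quadratic losses with additive noise, the best amplification by a stable time-invariant rule is set by its memory. The excess is cubic below $\sqrt\kappa$ and exponential above it. PNM misses the cubic rate by a factor of order at least $\tau^4$, and a two-buffer variant attains it.

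These results concern stationary laws at the points where gradients are evaluated. They do not cover adaptive or time-varying methods. They make no claim about mixing times or about the test errors reported for PNM.

## A. Proofs

Stability and $\gamma$ depend only on $W$ and $\eta h$. We therefore rescale so that $L=1$ and $\mu=1/\kappa$.

We use two preliminary facts. First, let $\mathcal R_T$ be the set of functions $N(z)/\prod_{j=1}^m(1-a_jz)$, where $N$ is a polynomial of degree at most $m$, $|a_j|<1$, and $\sum_j\frac{1+|a_j|}{1-|a_j|}\le T$. The Bernstein inequality of Li et al. (1995) states that such a function $f$ satisfies

$$|f'(z)|\le\|f\|_\infty\sum_j\frac{1-|a_j|^2}{|1-a_jz|^2}\qquad(|z|=1).$$

Factors with $a_j=0$ are covered by continuity. By the maximum principle,

$$|f'(z)|\le T\|f\|_\infty\qquad(f\in\mathcal R_T,\ |z|\le1). \tag{5}$$

Second, write $q_h(z)=\prod_{i=0}^k(1-\rho_iz)$, allowing $\rho_i=0$. The $\rho_i$ are the roots of the monic polynomial $z^{k+1}q_h(1/z)$, so they vary continuously with $h$. At $h=0$ they equal $1,b_1,\dots,b_k$. The root at $1$ is simple and so stays real for small $h$. Since $q_h(1)=\eta h\Pi(1)$,

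$$\rho_0=1-\eta h+o(h),\qquad \rho_j\to b_j\quad(j\ge1)\qquad\text{as }h\to0. \tag{6}$$

### A.1 Proof of Theorem 1

Put $t_j=\frac{1+b_j}{1-b_j}$ and $S=t_1+t_2$, so that $p=t_1t_2$ and $\chi=(1+p)/S$. Under the substitution $z=\frac{1-s}{1+s}$, the function $(1+s)^3q_h(z)$ becomes a positive multiple of

$$d(s)=2s(1+t_1s)(1+t_2s)+u(1-s^2)(1+as)=\sum_{j=0}^3d_js^j.$$

Its coefficients are $d_0=u$, $d_1=2+ua$, $d_2=2S-u$ and $d_3=2p-ua$.

Stability means that $d$ has degree three and all its zeros lie in the open left half-plane. We have

$$d_1d_2-d_0d_3=2S\,[2+u(a-\chi)]>0.$$

Hence the Routh–Hurwitz conditions reduce to $d_3>0$.

Next, $G_h=\eta(1-s^2)(1+as)/d(s)$. Changing variables in (1) gives $\gamma(h)=4uI$, where

$$I=\frac1{2\pi}\int_{\mathbb R}\Big|\frac{(1+iv)(1+iav)}{d(iv)}\Big|^2dv=\frac{a^2d_0d_1+(1+a^2)d_0d_3+d_2d_3}{2d_0d_3(d_1d_2-d_0d_3)}.$$

The last equality is the standard integral for a stable cubic (Newton et al., 1957). Its numerator equals $2S(\chi a^2u+d_3)$, which proves (3).

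*Part 1.* For PNM, $p=1$ and $\chi=\frac{1-\beta_1^2}{1+\beta_1^2}\le\min(1,4/\tau)$. Stability on $(0,1]$ gives $\eta a<2$. At $h=\mu$ we therefore have $ua<2\mu\le1$, and

$$\gamma(\mu)-1\le\frac{\chi(ua)^2}{u}\le\frac{16\mu}{\tau\eta}.$$

At the default values, $a=3$ and $\chi=19/181$. By (3), $\gamma(h)<1$ exactly when $2-3u>171/262$. For $h\le2/3$ we have $2-3u>2/3>171/262$.

*Part 2.* Put $t=\tau/2\ge4$. Then $p=t^2$, $\chi\in[t/2,t]$, and $a=t^2/\eta\ge\chi$. Since $ua=t^2h<2p$, the rule is stable on $(0,1]$. By (3),

$$\gamma(h)\ge\frac{1+t^3h/(4\eta)}{1+t^2h/2}\ge1+\frac{\tau^3h}{\eta\,(64+8\tau^2h)}. \tag{7}$$

The second step uses $t^2h/2\le t^3h/(8\eta)$. The right side increases with $h$, which gives the claim. ∎

### A.2 Proof of Theorem 2

We need seven lemmas. In Lemmas 1–6, $\eta\le1$ and the rule is stable on $(0,1]$ with memory at most $\tau$. Put

$$K_0=\frac{\eta z}{1-z},\qquad E=K-K_0,\qquad M=\|E\|_\infty.$$

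Since $W(1)=1$, the poles at $z=1$ cancel and $E\in\mathcal R_\tau$. On the unit circle,

$$K_0(e^{i\phi})=-\frac\eta2+\frac{i\eta}{2}\cot\frac\phi2.$$

The conformal map in the first lemma is the classical device for gain-margin problems (Tannenbaum, 1980). The tail estimate is Kolmogorov's.

**Lemma 1.** *In the open disc, $K=4\omega/(1-\omega)^2$ for an analytic $\omega$ with $|\omega(z)|\le|z|$. Moreover,*

$$M\le36\tau^2,\qquad \|E\|_2^2\le C\tau^3,\qquad \|\min(|K|,v)\|_2^2\le Cv^{3/2}\quad(v>0).$$

*Proof.* By stability, $K$ omits $(-\infty,-1]$ in the disc. So $f=\sqrt{1+K}$ has positive real part and $f(0)=1$. Put $\omega=(f-1)/(f+1)$ and apply the Schwarz lemma. In particular, $|K(z)|\le4/(1-|z|)^2$.

Choose $\zeta$ on the circle with $|E(\zeta)|=M$, and let $z=(1-\frac1{2\tau})\zeta$. By (5),

$$M/2\le|E(z)|\le16\tau^2+2\eta\tau\le18\tau^2.$$

For $v>0$, the function $f/(f+v)$ is bounded and analytic. Its real part is nonnegative, is at least $1/2$ where $|f|\ge v$, and has mean $1/(1+v)$. So $\{|f|\ge v\}$ has measure at most $2/(1+v)$ on the circle.

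It follows that $\{|K|>v\}$ has measure at most $C/\sqrt v$. The same bound holds for $K_0$ by its formula, and hence for $E$. Integrating these tails gives the last claim and $\|E\|_2^2\le CM^{3/2}\le C\tau^3$. ∎

**Lemma 2.** *If $0<h\le1$ and $hM\le1/4$, then*

$$\gamma(h)\le1+\eta h+32hM+128h\|E\|_2^2/\eta.$$

*In particular, $\gamma(h)\le1+Ch\tau^3/\eta$ for $h\le1/(144\tau^2)$.*

*Proof.* Let $G_h^0=K_0/(1+hK_0)=\eta z/(1-(1-\eta h)z)$ and $U=G_h-G_h^0$. On the circle, $|1+hK_0|\ge1/2$ and $|1+hK|\ge1/4$. Hence

$$|U|=\frac{|E|}{|1+hK_0|\,|1+hK|}\le8|E|.$$

The inner product of $U$ with $G_h^0$ is the value of the analytic function $\eta U(z)/z$ at $z=1-\eta h$. Its modulus is therefore at most $8\eta M$. Now expand $\|G_h^0+U\|_2^2$ and use $1/(1-\eta h/2)\le1+\eta h$. The second claim follows from Lemma 1. ∎

For longer memory, set $b_0=1-1/\tau$ and $y=1+h\tau^2$, and define

$$F_h(z)=\frac{(1-z)(1+hK(z))}{1-b_0z}=\prod_{j=0}^k\frac{1-\rho_jz}{1-b_jz}.$$

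For $h\in(0,1]$, this function has no zero in the closed disc. It satisfies $F_h(0)=1$ and $F_h(1)=\eta h\tau$. Write $\log F_h=\sum_{l\ge1}f_lz^l$, with real $f_l$, and put

$$D(h)=\sum_{l\ge1}l f_l^2.$$

**Lemma 3.** *There is a polynomial $N$ with $\deg N\le2k+1$ and $N(0)=2\eta(2\tau-1)$ such that*

$$e^{-D(h)}=\frac{hN(h)}{\prod_{j=0}^k(1+hK(b_j))^2}\qquad(0<h\le1).$$

*Proof.* We have $lf_l=\sum_jb_j^l-\sum_j\rho_j^l$. Summing the logarithmic series gives the known identity (see Martin, 2000)

$$e^{-D(h)}=\prod_{i,j=0}^k\frac{(1-\rho_i\rho_j)(1-b_ib_j)}{(1-\rho_ib_j)^2}.$$

In the denominator, $\prod_i(1-\rho_ib_j)=q_h(b_j)=q_0(b_j)(1+hK(b_j))$, and $q_0(b_j)\ne0$.

The product $\prod_{i,j}(1-\rho_i\rho_j)$ is the resultant of $z^{k+1}q_h(1/z)$ and $q_h$. It is a Sylvester determinant of order $2k+2$ with entries affine in $h$. It vanishes at $h=0$, where $\rho_0=1$. This gives the stated form.

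Finally, let $h\to0$ and use (6). The factors with $i,j\ge1$ tend to $1$. So does the product of the factors $(0,j)$ and $(j,0)$ for each $j\ge1$. The factor $(0,0)$, divided by $h$, tends to $2\eta\frac{1+b_0}{1-b_0}=2\eta(2\tau-1)$. ∎

**Lemma 4.** *For $h\in(0,1]$ and every $\zeta\ne1$ on the unit circle,*

$$\frac{e^{-D(h)}}{\eta h\tau}\le Cy^{3/2},\qquad \frac{e^{-D(h)}}{\eta h\tau}\le Cy^5\,|F_h(\zeta)|\Big(1+\frac1{\tau|1-\zeta|}\Big)^4.$$

*Proof.* For $r\in[0,1]$ and $|\zeta|=1$,

$$\tfrac12|1-\zeta|\le|1-r\zeta|\le|1-\zeta|+1-r. \tag{8}$$

Thus $\|F_h\|_\infty\le2(1+hM)+\eta h\tau\le73y$. Also $F_h\in\mathcal R_{3\tau}$.

Let $\ell=\min(1,3\sqrt y/\tau)\ge1/\tau$ and $\varrho=1-\ell$. We claim that $|F_h|\ge1/4$ on $|z|=\varrho$. If $\ell=1$, this follows from $F_h(0)=1$. Otherwise $|hK(z)|\le4h/\ell^2\le4/9$ and $|1-b_0z|\le|1-z|+1/\tau\le2|1-z|$, which gives the claim.

For any $\zeta$ on the circle, including $\zeta=1$, define

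$$r_\zeta=1-\frac{|F_h(\zeta)|}{73y\tau}\in[\varrho,1),\qquad e_l(\zeta)=r_\zeta^l-\varrho^l\in[0,1].$$

By (5), $|F_h(r_\zeta\zeta)|\le4|F_h(\zeta)|$. Consequently,

$$-\operatorname{Re}\sum_lf_le_l(\zeta)\zeta^l=\log\Big|\frac{F_h(\varrho\zeta)}{F_h(r_\zeta\zeta)}\Big|\ge\log\frac1{16|F_h(\zeta)|},$$

$$\sum_l\frac{e_l(\zeta)^2}{l}\le\sum_l\frac{e_l(\zeta)}{l}=\log\frac{\ell}{1-r_\zeta}\le\log\frac{219\,y^{3/2}}{|F_h(\zeta)|}.$$

Completing the square shows that, for any geometrically decaying complex sequence $(v_l)$,

$$D(h)\ge-2\operatorname{Re}\sum_lf_lv_l-\sum_l|v_l|^2/l.$$

The choice $v_l=e_l(1)$ gives the first claim.

The choice $v_l=e_l(1)+e_l(\zeta)\zeta^l$ gives $e^{-D(h)}\le Cy^3F_h(1)|F_h(\zeta)|e^{2Z}$, where the cross term is

$$Z=\operatorname{Re}\sum_l\frac{e_l(1)e_l(\zeta)\zeta^l}{l}=\log\frac{|1-r_1\varrho\zeta|\,|1-r_\zeta\varrho\zeta|}{|1-r_1r_\zeta\zeta|\,|1-\varrho^2\zeta|}.$$

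By (8), $e^Z\le4(1+2\ell/|1-\zeta|)^2$. Since $\ell\le3\sqrt y/\tau$, the second claim follows. ∎

**Lemma 5.** *Let $\Psi(h)=N_1(h)/\prod_{j=1}^m(1+c_jh)$, where $N_1$ is a polynomial of degree at most $m$ and*

$$c_j=\frac{4\omega_j}{(1-\omega_j)^2},\qquad |\omega_j|<1,\qquad \sum_j\frac{1+|\omega_j|}{1-|\omega_j|}\le T.$$

*Suppose that $|\Psi|\le V$ on $[0,1]$ and $|\Psi(0)|\ge1$. Then, for $0<\mu\le1/2$,*

$$\max_{[\mu,2\mu]}|\Psi|\ge(2V)^{-130(1+4VT\sqrt\mu)}.$$

*Proof.* Let $J(z)=-(1-z)^2/(4z)$, so that $J(e^{i\phi})=\sin^2(\phi/2)$. The identity

$$z\,(1+c_jJ(z))=\frac{(z-\omega_j)(1-\omega_jz)}{(1-\omega_j)^2}$$

shows that

$$\Phi(z)=\Psi(J(z))\prod_j\frac{z-\omega_j}{1-\bar\omega_jz}$$

belongs to $\mathcal R_{2T}$. It satisfies $\|\Phi\|_\infty\le V$ and $|\Phi(1)|\ge1$. With $\delta=\min(\sqrt\mu,1/(4VT))$, inequality (5) gives $|\Phi(1-\delta)|\ge1/2$.

Consider the arc of the upper semicircle on which $J\in[\mu,2\mu]$. It has length at least $2(\sqrt2-1)\sqrt\mu$ and lies within distance $4\sqrt\mu$ of $1-\delta$. Its Poisson measure from $1-\delta$ is therefore at least $\delta/(130\sqrt\mu)$. Since $\log(|\Phi|/V)$ is subharmonic and nonpositive,

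$$\log\frac1{2V}\le\frac{\delta}{130\sqrt\mu}\,\log\frac{\max_{[\mu,2\mu]}|\Psi|}{V}.$$

Rearrange, using $V\ge1$ and $\sqrt\mu/\delta\le1+4VT\sqrt\mu$. ∎

**Lemma 6.** *Let $0<\mu\le1/2$ and $x=\tau\sqrt\mu$. There is $h\in[\mu,2\mu]$ such that $|1+hK(\zeta)|\ge e^{-C(1+x)}$ for every $\zeta\ne1$ on the unit circle.*

*Proof.* Put $e_*=E(1)-\eta/2$ and

$$\Psi(h)=\frac{e^{-D(h)}}{\eta h\tau\,y^2}\cdot\frac{1+he_*}{y}.$$

By Lemmas 4 and 1, both factors are bounded by an absolute constant on $(0,1]$. By Lemma 3, $\Psi$ extends to a rational function of the form in Lemma 5, with $\Psi(0)=2(2\tau-1)/\tau\ge2$.

Its denominator contains each of $c_j=K(b_j)$, $0\le j\le k$, twice. For these factors, Lemma 1 allows $\omega_j=\omega(b_j)$, and $|\omega_j|\le|b_j|$. It also contains $c_j=\tau^2$ three times. For these, $\omega_j\in(0,1)$ and $\frac{1+\omega_j}{1-\omega_j}=\sqrt{1+\tau^2}\le2\tau$. So Lemma 5 applies with $T=12\tau$. It gives $h\in[\mu,2\mu]$ at which both factors of $\Psi$ have modulus at least $\varepsilon=e^{-C(1+x)}$.

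Suppose first that $\tau|1-\zeta|\le\varepsilon/72$. By (5) and Lemma 1,

$$|\operatorname{Re}(1+hK(\zeta))|\ge|1+he_*|-36h\tau^3|1-\zeta|\ge\varepsilon y/2.$$

Otherwise, the second bound of Lemma 4 gives $|F_h(\zeta)|\ge c\varepsilon^5/y^3$. By (8), $|1+hK(\zeta)|\ge|F_h(\zeta)|/2$. Since $1\le y\le1+2x^2$, the claim holds in both cases. ∎

The last lemma is the construction for long memory. Fejér-type weights were used earlier to stabilize delayed feedback by Dmitrishin & Khamitova (2013). Here a high power of the Fejér kernel makes the damping very small but positive.

**Lemma 7.** *There is an absolute constant $C_1$ with the following property. For $\eta\le1$ and integers $r\ge3$ and $d\ge\sqrt{C_1}$, some rule with memory at most $rd$ is stable on $(0,1]$ and satisfies*

$$\gamma(h)\ge c\,d\,2^r/\eta\qquad\text{for all }h\in[C_1/d^2,1].$$

*Proof.* Write $\langle f\rangle=\frac1\pi\int_0^\pi f\,d\phi$ and $X=2-2\cos\phi$. Then $4\phi^2/\pi^2\le X\le\phi^2$ on $[0,\pi]$.

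*The rule.* Define

$$\Lambda(\phi)=(1-d^{-2r})\Big(\frac{\sin(d\phi/2)}{d\sin(\phi/2)}\Big)^{2r}+d^{-2r}.$$

This is an even trigonometric polynomial of degree $r(d-1)$, with $\Lambda(0)=1$ and

$$0<\Lambda(\phi)\le\min\{1,(\pi/(d\phi))^{2r}\}\qquad(0<\phi\le\pi).$$

For $0\le\phi\le1/(d\sqrt r)$ we have $\Lambda\ge1-rd^2\phi^2/12\ge1/2$. Hence

$$\alpha:=\frac1{2\langle X\Lambda\rangle}\le Cd^3r^{3/2}.$$

Put $Y=\Lambda\cdot(\frac\eta2\cot\frac\phi2+\alpha\sin\phi)$. Since $1-\cos\phi$ divides $\Lambda-1$, the function $Y-\frac\eta2\cot\frac\phi2$ is a sine polynomial $\sum_{j\ge1}E_j\sin j\phi$ of degree at most $r(d-1)+1$. Set

$$E(z)=\sum_{j\ge1}E_jz^j,\qquad W(z)=1+\frac{(1-z)E(z)}{\eta z}.$$

Then $W$ is a polynomial of degree less than $rd$ with $W(1)=1$. The resulting rule has $K=K_0+E$ and $\operatorname{Im}K(e^{i\phi})=Y(\phi)>0$ on $(0,\pi)$.

*Stability.* The identity $\langle\tan\frac\phi2\,\sin j\phi\rangle=(-1)^{j-1}$ gives

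$$K(-1)=-\Big\langle Y\tan\frac\phi2\Big\rangle=-\frac\eta2\langle\Lambda\rangle-\frac14\ge-\frac34.$$

Also $K$ is nonreal on the circle away from $\pm1$, and $q_h(1)=\eta h$. So $q_h$ has no zero on the circle for $h\in(0,1]$. The rule is stable for small $h$ by (6), and hence on all of $(0,1]$ by continuity of the roots.

*Two moment identities.* Let

$$\nu=2Y\sin\phi=\Lambda\cdot[\eta(1+\cos\phi)+2\alpha\sin^2\phi].$$

For a real power series $f=\sum_{j\ge1}f_jz^j$ that is analytic on the closed disc, orthogonality gives

$$\langle2\sin\phi\,\operatorname{Im}f\rangle=f_1,\qquad \langle2X\sin\phi\,\operatorname{Im}f\rangle=2f_1-f_2.$$

Both identities also hold for $K_0$, by direct calculation, and hence for $K$.

Put $m=K'(0)=\langle\nu\rangle$. We have $G_h=K-hm^2z^2+O(z^3)$ and $\operatorname{Im}G_h=Y|1-hG_h|^2$. Applying the identities to $G_h$ and to $K$ yields

$$\langle\nu\,|1-hG_h|^2\rangle=m,\qquad \big\langle X\nu\,(|1-hG_h|^2-1)\big\rangle=hm^2. \tag{9}$$

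*The variance.* The interval $[\pi/2,\pi]$ contributes at most $2\alpha(2/d)^{2r}$ to $\alpha\langle X\Lambda\rangle=1/2$. For $d\ge4$ this is at most $C/d^3$, and so at most $1/4$ when $C_1$ is large. On $[0,\pi/2]$ we have $2\sin^2\phi\ge X$. Therefore $m\ge1/4$.

Let $\phi_0=2\pi/d$. For $\phi\ge\phi_0$ we have $\Lambda\le4^{-r}(\phi_0/\phi)^6$, and thus

$$X\nu\le2\Lambda\,(\phi^2+\alpha\phi^4)\le\varepsilon\,(\phi_0/\phi)^2,\qquad \varepsilon=C2^{-r}/d.$$

Split the second integral in (9) at $\phi_0$. Below $\phi_0$, use $X\le\phi_0^2$ and the first identity. Above $\phi_0$, use $|1-hG_h|^2-1\le1+2h^2|G_h|^2$. This gives

$$hm^2\le\phi_0^2m+\varepsilon\phi_0+\varepsilon h\eta\gamma(h).$$

Since $m\ge1/4$, we obtain $h\le C/d^2+16\,\varepsilon h\eta\gamma(h)$. If $C_1$ is large and $h\ge C_1/d^2$, then $\eta\gamma(h)\ge1/(32\varepsilon)$, as claimed. ∎

*Proof of Theorem 2.* Let $x=\tau\sqrt\mu$, so that $\mu\tau^3=x^3/\sqrt\mu$.

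*Upper bound.* If $x\le1/12$, apply Lemma 2 at $h=\mu$. Otherwise take $h$ from Lemma 6. Since $G_h=K/(1+hK)$ and $hG_h=1-1/(1+hK)$, we have on the circle

$$|G_h|\le2e^{C(1+x)}\min(|K|,1/h).$$

Lemma 1 now gives

$$\gamma(h)\le\frac{Ce^{Cx}}{\eta\sqrt\mu}\le12^3\,C\,\frac{\mu\tau^3}{\eta}\,e^{Cx}.$$

*Lower bound.* Fix a large absolute constant $x_0$. If $x\le x_0$, part 2 of Theorem 1 gives the bound.

If $x>x_0$, apply Lemma 7 with $d=\lceil\sqrt{C_1/\mu}\,\rceil$ and $r=\lfloor\tau/d\rfloor\ge\max(3,cx)$. For all $h\in[\mu,1]$,

$$\gamma(h)\ge\frac{c\,2^{cx}}{\eta\sqrt\mu}\ge1+\frac{x^3e^{c'x}}{\eta\sqrt\mu}.$$

Here $c'>0$ is absolute, and the last step uses $\eta\sqrt\mu\le1$ and the choice of $x_0$.

*Nonnegative weights.* In this case $E=-\eta z\sum_{j\ge0}s_jz^j$, where $s_j=\sum_{i>j}w_i\in[0,1]$. Since $\|W\|_\infty=1$, inequality (5) gives $\sum_js_j=W'(1)\le\tau$. Thus $M\le\eta\tau$ and $\|E\|_2^2\le\eta^2\tau$. Lemma 2 at $h=\mu$ gives the last claim. ∎

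### A.3 Proof of Theorem 3

*Part 1.* We keep the notation of Section A.2. Let $h=2100R\mu\le1$ and $\psi(w)=\min(|w|,1/h)$. The function $\psi$ is subadditive, and $\psi(w)\le2|w/(1+hw)|$. Hence $\psi(E)\le2|G_h|+2|G_h^0|$ on the circle. The amplification of SGD is at most $2\le R\gamma_*$, so (4) gives

$$\|\psi(E)\|_2^2\le8R\gamma_*\eta/h. \tag{10}$$

Suppose that $M\le1/h$. Then $\psi(E)=|E|$, and Lemma 2 at $\mu$ gives

$$\gamma(\mu)\le1+\frac{33+1024\gamma_*}{2100}<\gamma_*.$$

This contradicts (4), so $M>1/h$.

By (5), $|E|\ge M/2$ on an arc of length $1/\tau$. Thus $\|\psi(E)\|_2^2\ge1/(8\pi\tau h^2)$. Comparing with (10) gives $\tau\ge1/(64\pi R\gamma_*\eta h)$, which is the claim.

*Part 2.* In (2), choose

$$b_2=0,\qquad \frac{1+b_1}{1-b_1}=\frac1{\gamma_*\eta\mu},\qquad a=\frac2{\eta\mu}.$$

Then $\chi=1\le a$ and $a=2\gamma_*p$. Since $ua/p=2\gamma_*\eta h\le1$, the rule is stable on $(0,1]$.

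For $s=h/\mu\ge1$ we have $ua=2s$. The numerator of (3) lies in $[1+2\gamma_*s,\,1+4\gamma_*s]$, and the denominator lies in $[s,2s]$. Hence $\gamma_*\le\gamma(h)\le5\gamma_*$. ∎

### A.4 Proof of Theorem 4

Let $h_1,\dots,h_n$ be the eigenvalues of $H$. The formula for the divergence between Gaussians gives

$$\mathrm{KL}(Q_0\|P)-\mathrm{KL}(Q\|P)=\frac12\sum_i\varphi(\gamma(h_i)),\qquad \varphi(v)=\log v-\epsilon(v-1).$$

For all $v>0$, we have $\varphi(v)\le(1-\epsilon)(v-1)$ and $\varphi(v)\le\log(1/\epsilon)$.

If $h_i\le1/(144\tau^2)$, the first bound and Lemma 2 give $\varphi(\gamma(h_i))\le Ch_i\tau^3/\eta$. Otherwise the second bound gives $\varphi(\gamma(h_i))\le144\tau^2h_i\log(1/\epsilon)$. Summing over $i$ proves the upper bound.

For Algorithm 1, formula (3) gives $\gamma(h)=1+\gamma'(0)h+O(h^2)$, and (7) gives $\gamma'(0)\ge\tau^3/(64\eta)$. With $h_i=s/n$, the saving tends to

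$$\tfrac12(1-\epsilon)\gamma'(0)s\ \ge\ \frac{(1-\epsilon)\tau^3s}{128\,\eta}.\qquad ∎$$
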